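# Imitating Observed Play When All Payoffs Are Equal

Claude

*Autonomous unpublished manuscript*

## Arbitrary Dynamics in a Game Against Nature

**Abstract**

Individuals in a large population face a multi-decision task and paste the observed play of others into their own strategies. We ask whether the population settles down when every play earns the same payoff. It does if decisions are always met in the same order, or if no play leaves more than one decision unobserved. With two unobserved decisions, however, action shares can follow any prescribed vector field as closely as desired. This survives small changes in payoffs and in the behavioral rule, so the population may cycle forever while a strictly dominant action stays rare. We also give a task in which independent choice is unstable, and one in which the better action dies out at a decision that everybody faces.

*Keywords:* play-wise imitation, Proportional Observation Rule, recombination, Geiringer's theorem, cycles, dominated actions.

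*JEL classification:* C72, C73, D83.

## 1 Introduction

When we learn by watching other people, we see only how they handle the situations they happen to be in. Which situations these are depends on their earlier choices. An imitator therefore copies a part of someone else's plan, and the plan itself selects that part.

Cressman and Schlag (1998) study this kind of learning in one-player games against nature (see also Cressman, 2003). They show that a rule that never lowers average payoffs in Parallel Bandits must imitate *play-wise*: observed actions are pasted into one's strategy and the rest is kept. Their preferred rule for general trees is the Centipede Proportional Imitation Rule (CPIR) With Maximal Switch. When own and sampled play are separated by a move of nature, it pastes with the probability given by the Proportional Observation Rule (POR) of Schlag (1999).

Their analysis is concerned with how payoff differences move the population. They also notice that pasting can move it when there are no such differences, and their condition (20) requires that this not happen when plans at different decisions are independent. This paper asks where the population goes otherwise. If every play earns the same payoff, does imitation of play eventually come to rest?

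There are good reasons to expect so. Everybody is then copied equally often, and no action can affect its own chance of being observed, since a decision is reached before the action there is chosen. Moreover, if the set of observed decisions does not depend on the strategy, pasting is genetic recombination. In that case action shares are constant, and the population converges to independence provided any two decisions are sometimes separated (Geiringer, 1944). Caputo and Sinclair (2018) give tight entropy estimates for this convergence.

We consider tasks in which the same decision may be met on several branches of the tree. This is the situation of someone who has one habit for each kind of problem, however the problem came up. The first purpose of the paper is to find when the expectation is right (Section 3). It is right if decisions are always met in the same order, which covers all the trees of Cressman and Schlag. It is also right, in any order, if no play misses more than one decision.

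The second purpose is to show how badly it fails otherwise (Section 4). Given any smooth vector field on a ball of action shares that points inward at the boundary, we construct a task in which the shares follow this field to any desired accuracy. Payoffs are constant and no play misses more than two decisions. The behavior attracts an open set of states and survives perturbation. In particular, CPIR With Maximal Switch can cycle forever while almost everybody uses a strictly dominated action. Thus the connection with Nash equilibria of the agent normal form, which Cressman and Schlag find for Centipede Bandits, does not extend to tasks with shared decisions.

Section 5 contains two simpler tasks. In one, correlations grow from states arbitrarily close to independence. In the other, the population gives up almost the entire payoff. Section 6 discusses related work, and the Appendix contains the longer proofs.

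## 2 Tasks with Shared Decisions

There is a finite set $J$ of decisions, and decision $j$ has a finite action set $S_j$. A *task* is a finite tree. Each inner node is either a chance node or carries a decision $j$ and has one branch for each action in $S_j$. No decision occurs twice on a path. Each endnode $e$ has a payoff distribution on $[0,1]$ with mean $\pi_e$. The Multi-Decision Tasks of Cressman and Schlag are those in which each decision occurs at a single node. In general a decision is an information set and recall may be imperfect.

A *strategy* is an element of $S=\times_j S_j$ and a *state* is a distribution $p\in\Delta(S)$. For $M\subseteq J$, let $p_M$ and $p_{-M}$ be the marginals of $p$ on $M$ and on $J\setminus M$. A state is *interior* if it has full support and *independent* if it is the product of its one-decision marginals. The point mass at $\xi$ is written $[\xi]$.

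In each round every individual observes the play and payoff of another, sampled at random. Under POR he adopts all the observed actions with probability equal to the observed payoff. Let $c_e$ be the product of the chance probabilities on the path to $e$, let $\xi_e$ list the actions on this path, and let $M_e$ be the set of decisions that it *misses*. With $\pi(p)$ denoting the average payoff, the next state is

$$p'=(1-\pi(p))\,p+\sum_e c_e\,\pi_e\;p_{-M_e}(\xi_e)\;\big([\xi_e]\otimes p_{M_e}\big).\tag{1}$$

**Definition 1** *A task is* flat *if there is a $\gamma\in(0,1)$ with $\pi_e=\gamma$ for all $e$. It is* ordered *if the decisions can be numbered so that every path meets them in increasing order.*

**Lemma 1** *(i) The probability that strategy $s$ misses exactly the set $M$ is a function $r_M(s_{-M})$ of the actions outside $M$. In a flat task, (1) becomes $p'=p+\gamma V(p)$, where*

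$$V(p)(s)=\sum_M r_M(s_{-M})\,\big[p_{-M}(s_{-M})\,p_M(s_M)-p(s)\big].\tag{2}$$

*In particular, every independent state is a rest point.*

*(ii) Let arbitrary functions $r_M\ge 0$ of $s_{-M}$ be given for the nonempty proper subsets $M$ of $J$, and define $V$ by (2). For every sufficiently small $\varepsilon>0$ there is a flat task with dynamic $p'=p+\varepsilon V(p)$. In it, $s$ misses such a set $M$ with probability $\varepsilon r_M(s_{-M})/\gamma$ and otherwise misses nothing.*

**Proof.** The probability in (i) is the sum of $c_e$ over the endnodes with $M_e=M$ and $\xi_e=s_{-M}$. For each $s$ these probabilities add up to one over $M$, so (2) follows from (1).

For (ii), let nature select each pair $(M,\xi)$ with probability $\varepsilon r_M(\xi)/\gamma$. The individual then faces the decisions outside $M$. Play ends if he chose $\xi$, and otherwise he faces the decisions in $M$ too. With the remaining probability he faces all decisions. ■

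Equation (2) has a useful reading. The population moves as if each individual *redrew* his actions on $M$ at rate $r_M(s_{-M})$, taking all of them from one randomly chosen individual. We will specify flat tasks by listing these rates. The only constraint is that a rate may not depend on the actions being redrawn.

## 3 Tasks in which Imitation Settles Down

The trees of Cressman and Schlag are ordered, since their decisions can be numbered by depth. They are therefore covered by the first part of the following result.

**Theorem 1** *Consider a flat task.*

*(i) If the task is ordered, then every interior trajectory converges exponentially to an interior rest point.*

*(ii) If no play misses more than one decision, then every limit point of every trajectory is a rest point.*

**Proof.** (i) We show by induction on $j$ that the marginal on the first $j$ decisions converges exponentially to an interior limit. Call the actions at $1,\dots,j-1$ the *prefix*. Let $m^t$ be its distribution in round $t$, and let $z^t_c$ be the distribution of the action at $j$ among individuals with prefix $c$.

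Draw nature's moves in the sampled play in advance. These moves and the sampled prefix determine which of the decisions $1,\dots,j$ are observed, and pasting occurs with probability $\gamma$ in any case. Hence, given the two prefixes, neither the new prefix nor the source of the new action at $j$ depends on the two actions at $j$. It follows that
$$z^{t+1}=\Gamma(m^t)z^t,$$
where $\Gamma(m)_{cd}$ is the probability that the source had prefix $d$, given that the new prefix is $c$. This matrix is stochastic. For interior $m$ it is smooth in $m$ and has a positive diagonal.

By the induction hypothesis, $\Gamma(m^t)=\Gamma_*+O(\rho^t)$ for some $\rho<1$. The powers of $\Gamma_*$ converge exponentially because its diagonal is positive. With $u=\lfloor t/2\rfloor$ we obtain
$$z^{t+1}-z^t=(\Gamma_*^{\,t+1-u}-\Gamma_*^{\,t-u})z^u+O(\rho^u),$$
so $z^t$ converges exponentially. Each $z_c^t$ lies in the convex hull of the $z_d^0$, so the limit is interior.

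(ii) Let $q$ be the product of the marginals of $p$, and let $C(p)=D(p\,\|\,q)$, where $D$ is relative entropy. The function $C$ is continuous, and $q$ minimizes $D(p\,\|\,\cdot)$ among independent states. Let $K$ be the Markov kernel that redraws decision $j$ from $p_j$ with probability $r_{\{j\}}(s_{-j})$ and otherwise does nothing. Then $K$ is reversible with respect to $q$, and $p'=(1-\gamma)p+\gamma pK$. Therefore
$$C(p')\le D(p'\|q)\le(1-\gamma)D(p\|q)+\gamma D(pK\|q)\le C(p).$$
The middle inequality is strict unless $pK=p$. Thus $C$ decreases strictly except at rest points, and the claim follows by compactness. ■

## 4 Tasks with Two Unobserved Decisions

The number one in Theorem 1 (ii) cannot be replaced by two. Let $n\ge3$ and $\Sigma=\{0,\dots,n-1\}$, with addition modulo $n$. Let $Y$ be a closed ball of full dimension in the interior of $\Delta(\Sigma)$. Let $G$ be a smooth vector field near $Y$, tangent to the simplex, that points strictly into $Y$ along its boundary.

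**Theorem 2** *For every $\eta>0$ there is a flat task with the following properties.*

*(i) No play misses more than two decisions. There is a decision $X_1$ with action set $\Sigma$ that every strategy faces with probability at least $1-\eta$.*

*(ii) There is a map*
$$g(y)=y+\tau\tilde G(y),\qquad 0<\tau<\eta,\qquad \|\tilde G-G\|_{C^1(Y)}<\eta,$$
*of $Y$ into its interior, a relatively open set $U\subseteq\Delta(S)$, and a continuous map $\varphi$ from $U$ onto the interior of $Y$, such that for $p^0\in U$ the action shares $y^t$ at $X_1$ satisfy*
$$y^t-g^t(\varphi(p^0))\to0\quad\text{exponentially}.$$

*(iii) Statement (ii) remains true, with other $\tilde G$, $U$ and $\varphi$, if (1) is replaced by any sufficiently close quadratic map of $\Delta(S)$ into itself.*

Since $\varphi$ is continuous and onto, every open set of orbits of $g$ is followed by an open set of interior trajectories.

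### 4.1 The Task

The idea is that almost everybody rests in one of $n$ types. Occasionally an individual leaves his type, collects a sample of the types of others, selects a new type on this basis, and moves there. The difficulty is that a redraw can always be repeated, since its rate does not depend on the actions it changes. We make steps effectively irreversible by using pairs of decisions. Redrawing one member of a pair can create a mismatch. Redrawing both removes it, as long as mismatches are rare in the population.

There are $k\ge2$ decisions $X_1,\dots,X_k$ with action set $\Sigma$, called *dials*. For each $a\in\Sigma$ there are two *pairs* $A_a$ and $B_a$, each consisting of two decisions with actions $0$ and $1$. A pair is *intact* if its two actions agree, and their common value is then its *label*. Otherwise it is *broken*.

Let $w_a$ be the strategy in which all dials show $a$, all pairs are intact, $A_{a-1}$ and $B_{a-1}$ have label 1, and all other pairs have label 0. A strategy is *at home at $a$* if it agrees with $w_a$ outside $A_a\cup B_a$. We distinguish three kinds of strategies.

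- $R_a$ contains the two *resting* strategies that agree with $w_a$ outside $B_a$ and have $B_a$ intact.
- $W_a$ contains the four *waiting* strategies that are at home at $a$ with $A_a$ intact and $B_a$ broken.
- $T$ contains all strategies outside $R=\bigcup_a R_a$ and $W=\bigcup_a W_a$.

The rates involve small numbers $\delta$ and $\theta$, and functions $\lambda_a(x,u)$ of $x\in\Sigma^k$ and $u\in\{0,1\}$. These functions vanish when all entries of $x$ are equal and are positive otherwise. Rates are added when several clauses apply.

1. A dial is redrawn at rate 1 if no setting of it gives a strategy in $R\cup W$. It is redrawn at rate $\delta$ if some setting gives a strategy in $R$.
2. The second decision of $A_a$ is redrawn at rate $\theta\lambda_a(x,u)$, where $x$ is the word on the dials and $u$ is the first action of $A_a$.
3. If $A_a$ is broken, each other pair is redrawn as a whole at rate 1.
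4. At home at $a$ with $A_a$ broken, the second decision of $B_a$ is redrawn at rate 1.
5. At home at $a$ with $B_a$ broken, $A_a$ is redrawn as a whole at rate 1.
6. If the strategy agrees with $w_a$ outside $B_a$, then $B_a$ is redrawn as a whole at rate 1.

No rate depends on the actions it redraws, and at most two actions are redrawn at once. By Lemma 1 (ii) we obtain a flat task with dynamic
$$p'=p+\varepsilon\,\big(V_0(p)+\delta V_1(p)\big),\tag{3}$$
where $V_1$ comes from the second part of clause 1 and $V_0$ from everything else.

### 4.2 Short-Run Population Dynamics

For interior $y\in\Delta(\Sigma)$, let $P(y)$ be the state that puts mass $y_a$ on $R_a$ and, conditional on $R_a$, gives $B_a$ label 1 with probability $y_{a+1}/(1-y_a)$. In this state each dial has distribution $y$ and all pairs are intact. Label 1 has share $y_{a+1}$ at $A_a$, and at $B_a$ it has share
$$y_{a+1}+y_a\frac{y_{a+1}}{1-y_a}=\frac{y_{a+1}}{1-y_a}.$$
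Both labels are present at every pair because $n\ge3$. When $\delta=0$, only clause 6 applies to resting strategies, and it leaves their distribution unchanged. Hence $V_0(P(y))=0$.

Consider a single individual who follows the clauses with $\delta=0$, drawing from the fixed state $P(y)$. His strategy is a Markov chain. Let $Q_y$ be its generator, and let $h_y(s)$ be the vector of probabilities that it is absorbed in $R_0,\dots,R_{n-1}$ when started at $s$.

**Lemma 2** *For every interior $y$, the chain is absorbed in $R$ with probability one. On vectors of total mass zero, $DV_0(P(y))$ has the eigenvalue $0$ with multiplicity $n-1$, and all its other eigenvalues have negative real part. The linear map $\Psi_yf=\sum_sf(s)h_y(s)$ satisfies*
$$\Psi_y\,DV_0(P(y))=0,\qquad \Psi_y\,DP(y)=\mathrm{id}.$$

This is more than a statement about one individual. Resting individuals copy broken pairs under clause 6, so mismatches reproduce. The proof shows that they are repaired faster than they spread.

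The next lemma says that the destination of an individual who leaves $R$ can be prescribed.

**Lemma 3** *Let $\Phi$ be a smooth map from a neighborhood of $Y$ into the interior of $\Delta(\Sigma)$, and let $\zeta>0$. Then $k$, the functions $\lambda_a$ and $\theta>0$ can be chosen so that $y\mapsto h_y(s)$ is within $\zeta$ of $\Phi$ in $C^1(Y)$, for every $s$ obtained from a resting strategy by changing one dial.*

### 4.3 Long-Run Population Dynamics

**Proof of Theorem 2.** We may assume that $\eta$ is as small as we like. Put $\nu(y)=\sum_by_b(1-y_b)$ and
$$\Phi_a(y)=\frac{y_a(1-y_a)+c\,G_a(y)}{\nu(y)},$$
with $c>0$ so small that all $\Phi_a$ are positive near $Y$. They add up to one because $G$ is tangent to the simplex. Apply Lemma 3.

Let $s^{j,d}$ be $s$ with dial $j$ set to $d$. Since $h_y(s)=[b]$ for $s\in R_b$,
$$\Psi_yV_1(P(y))=\sum_b\sum_{s\in R_b}P(y)(s)\sum_{j=1}^k\sum_{d\ne b}y_d\,\big(h_y(s^{j,d})-[b]\big).\tag{4}$$
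If every $h_y(s^{j,d})$ is replaced by $\Phi(y)$, the right hand side becomes
$$k\Big(\nu(y)\Phi(y)-\sum_by_b(1-y_b)[b]\Big)=kc\,G(y).$$
Thus (4), divided by $kc$, differs from $G$ in $C^1(Y)$ by at most $C\zeta$, where $C$ does not depend on $k$. Take $\zeta$ with $C\zeta<\eta/2$.

Next choose $\varepsilon$ so small that Lemma 1 (ii) applies for all $\delta\le1$ and $X_1$ is missed with probability at most $\eta$. This gives (i). Let $Y^+$ be a slightly larger ball than $Y$. By Lemma 2 and compactness, a further decrease of $\varepsilon$ makes $\mathrm{id}+\varepsilon DV_0(P(y))$ invertible on $Y^+$, with all eigenvalues except the $n-1$ trivial ones inside the unit circle.

The slow manifold theorem, stated as Lemma 4 in the Appendix, now applies to (3). We use the shares at $X_1$ as the coordinate $y$. For small $\delta$ there is an attracting, locally invariant graph on which the dynamic is
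$$g(y)=y+\varepsilon\delta\,\Psi_yV_1(P(y))+O(\delta^2)$$
in $C^1$. With $\tau=\varepsilon\delta kc$, this has the form required in (ii). It maps $Y$ into its interior because $G$ points strictly inward and $\eta$ is small.

Let $\varphi$ be the base point map of Lemma 4, and let $U$ be the set of states in its domain whose base point is in the interior of $Y$. This set is relatively open, and trajectories starting in it have the stated behavior. The map $y\mapsto\varphi(P(y))$ is continuous and uniformly close to the identity on $Y^+$, so its image contains $Y$ by Brouwer's theorem. Each $P(y)$ is a state. Hence $\varphi$ maps $U$ onto the interior of $Y$.

Finally, fix such a $\delta$. A quadratic map sufficiently close to (3) can be written $\mathrm{id}+\varepsilon V_0+\delta H$ with $H$ as close to $\varepsilon V_1$ as we wish. Lemma 4 is uniform in $H$, which proves (iii). ■

Part (iii) allows us to change both the payoffs and the rule. As in Cressman and Schlag (1998), a *behavioral rule* may use own strategy, own last play and payoff, and the sampled play and payoff. CPIR With Maximal Switch, as defined for general trees in their Section 5, agrees with POR whenever the two plays first differ at a chance move.

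**Corollary 1** *For every $\eta>0$ there is a task with a decision $X_1$ such that:*

*(i) every strategy faces $X_1$ with probability at least $1-\eta$;*

*(ii) one action at $X_1$ gives a strictly higher expected payoff than its alternatives, whatever is planned at the other decisions;*

*(iii) under any behavioral rule that agrees with POR whenever the two plays first differ at a chance move, there is a nonempty open set of initial states from which the share of this action eventually stays below $\eta$ and no limit point is a rest point.*

**Proof.** Take $n=3$ and a disc $Y\subset\{y_0<\eta\}$. Choose $G$ so that, on some concentric annulus, it rotates strictly counterclockwise and points strictly into the annulus along both boundary circles. Apply Theorem 2 with sufficient accuracy. Then $g$ maps the annulus into itself, and $|g(y)-y|$ is bounded away from zero there. Every trajectory whose base point is inside the annulus therefore behaves as in (iii).

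Now make two changes. Raise $\pi_e$ slightly at each endnode whose path has action 0 at $X_1$, which gives (ii). Then add an initial chance move that selects one of $N$ equally likely copies of the tree, all carrying the same decisions. The second change does not affect (1). Own and sampled play differ at the new move with probability $1-1/N$, so every rule in (iii) induces a quadratic map within $O(1/N)$ of (1). Theorem 2 (iii) completes the proof. ■

**Remark 1** *Geiringer's theorem assumes that any two decisions are sometimes separated. Imposing this does not help here. Add, for each decision $j$, a branch of small probability on which every strategy misses exactly $j$. The task is still flat, no play misses more than two decisions, and Theorem 2 (iii) applies.*

## 5 Two Explicit Tasks

### 5.1 Instability of Independence

The populations in Section 4 start with strongly correlated plans. One might hope that pasting at least cannot amplify weak correlations. The following task shows that it can.

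There are six pairs of decisions, divided into two groups of three. Actions are $\pm1$, and $\sigma_i$ is the product of the two actions in pair $i$. For each $i$ there are two rates:

(a) all decisions outside pair $i$ are redrawn together at rate $1-\sigma_i$;

(b) the second decision of pair $i$ is redrawn at rate $\theta\prod_j(1+\sigma_j)$, where $j$ runs through the other group.

Lemma 1 (ii) turns these rates into a flat task with twelve binary decisions.

**Theorem 3** *For small $\theta>0$ the uniform state is unstable in this task. There is a neighborhood of the set of all independent states that is left by trajectories starting arbitrarily close to the uniform state.*

### 5.2 Extinction of the Better Action

The payoff advantage in Corollary 1 is small. The next task shows that pasting can also defeat a large one.

Fix $\gamma\in(0,1)$ and an integer $m>4/\gamma$. There are decisions $u_1,\dots,u_m$ and $v_1,\dots,v_m$ with the same $m$ actions each, and a decision $Z$ with actions *good* and *bad*. Nature selects $i$ uniformly and the individual faces $u_i$ and $v_i$. If his two actions differ, play ends with payoff 0. Otherwise he faces $Z$.

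- After *bad*, he faces all remaining decisions and receives $\gamma$.
- After *good*, he faces the remaining $u_j$ only and receives 1.

**Theorem 4** *In this task there is a nonempty open set of states from which POR converges to a state where everybody faces $Z$ with probability one and chooses* bad.

In the limit each individual earns $\gamma$, which may be arbitrarily small, and would earn 1 by changing his action at $Z$ alone. The good action is copied whenever it is seen. However, it comes with only half of almost every pair, so those who copy it rarely reach $Z$ and rarely pass it on.

## 6 Conclusion

Imitation of observed play moves a population for two reasons. Successful plays are copied more often, and plans determine which of their own parts are seen. When payoffs are constant, the second effect dies out in ordered tasks and in tasks where at most one decision is missed. Otherwise it can by itself produce any dynamic in the sense of Theorem 2, and it can prevail against payoffs.

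Regarding related literature, embedding arbitrary dynamics in a restricted class of models goes back to Smale (1976). Andrade, Frongillo and Piliouras (2021) do this for the replicator dynamic, where the target field is encoded in the payoff matrix. Cycles under selection and recombination were found for diploid populations by Akin (1982) and Hastings (1981), and recently for haploid populations (arXiv:2612.27555). All of these rely on differences in payoffs or fitness. Hofbauer and Sandholm (2011) obtain the survival of dominated strategies by perturbing a cycle, and Corollary 1 uses the same device. Mertikopoulos and Viossat (2022) obtain survival under imitation protocols that favor rare or frequent strategies. In Theorem 2 there are no payoff differences and no such bias, and every independent state is at rest.

Several ingredients have antecedents elsewhere. That splicing two independent strings along a decision tree preserves a product measure is used by O'Donnell, Saks, Schramm and Servedio (2005). Redraw rates that ignore the redrawn variables are the basis of kinetically constrained models (Ritort and Sollich, 2003), where draws come from a fixed distribution instead of the current population. Computing by random search followed by an irreversible step is in the spirit of Bennett (1982).

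The tasks of Theorem 2 are large and their dynamics are slow. We do not know the smallest number of decisions that permits a cycle. Nor do we know whether cycles can occur in flat tasks where the next decision depends only on the current decision, the action taken there, and chance.

## A Proofs and Notes

The following is the attracting case of Fenichel's theorem for maps. See Nipp and Stoffer (2013), and Jelbart and Kuehn (2023, Proposition 2.14 and Section 3). Uniformity in $H$ is obtained by treating its coefficients as additional variables that do not move.

**Lemma 4** *Let $F$ be a smooth map of a Euclidean space with coordinates $(y,z)$. Suppose it fixes each point of a smooth graph $\{P(y)\}$ over a neighborhood of a closed ball $Y^+$. Suppose that $DF(P(y))$ is invertible, has the eigenvalue $1$ with multiplicity $\dim y$, and has all other eigenvalues inside the unit circle. Let $\Psi_y$ be the linear map with $\Psi_yDF(P(y))=\Psi_y$ and $\Psi_yDP(y)=\mathrm{id}$. Then the following holds for small $\delta>0$, uniformly for $H$ in a bounded set of quadratic maps.*

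*(a) $F+\delta H$ has a locally invariant graph $\{P_\delta(y)\}$, on which it acts by*
$$g(y)=y+\delta\,\Psi_yH(P(y))+O(\delta^2)\quad\text{in }C^1(Y^+).$$

*(b) On a neighborhood of $P(Y^+)$ there is a continuous base point map $\varphi$ such that the orbit of $p$ approaches $P_\delta(g^t(\varphi(p)))$ exponentially, provided $g^t(\varphi(p))$ stays in $Y^+$. Moreover, $\varphi(P(y))\to y$ uniformly as $\delta\to0$.*

**Proof of Lemma 2.** When $\delta=0$, only clauses 5 and 6 apply in $R_a\cup W_a$. Draws from $P(y)$ are intact, so this set is closed, and from $W_a$ the chain reaches the closed set $R_a$.

Suppose $A_a$ is broken. Then every dial is redrawn at rate 1. With positive probability, clauses 1 and 3 bring the individual home at $a$, clause 4 breaks $B_a$, and clause 5 takes him to $W_a$.

Suppose next that $s\in T$ has all $A$-pairs intact. If its dials all agree, then no setting of a single dial gives a strategy in $R\cup W$: the present setting does not, and any other makes the dials disagree. So clause 1 can make them disagree. Once they do, clause 2 can break an $A$-pair. This proves that all strategies outside $R$ are transient.

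We now differentiate (2) at $P(y)$. The only clause that applies on the support of $P(y)$ is clause 6. Hence, for $f$ of total mass zero,
$$DV_0(P(y))f=fQ_y+\sum_ay_a\,\big[(w_a)_{-B_a}\big]\otimes f_{B_a}.\tag{5}$$
The $a$-th term of the sum is supported on $R_a\cup W_a$. The map (5) is block triangular, with three kinds of diagonal blocks.

*Coordinates in $T$.* These evolve by the restriction of $Q_y$ to $T$. Its eigenvalues have negative real part because $T$ is transient.

*Coordinates in $W$.* Let $f$ vanish on $T$. Then only strategies in $W_a$ contribute broken values to $f_{B_a}$. Fix $a$ and one of the two broken values of $B_a$. Let $f_0$ and $f_1$ be the coordinates of the two strategies in $W_a$ with this value, where the index is the label of $A_a$. With $\beta=y_{a+1}$, (5) acts on $(f_0,f_1)^\top$ by
$$\begin{pmatrix}y_a-1-\beta&1-\beta+y_a\\ \beta&-(1-\beta)\end{pmatrix}.$$
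Here $\beta$ and $1-\beta$ are the rates of relabelling under clause 5, the remaining $-1$ is repair under clause 6, and $y_a$ is copying by resting individuals. The trace is $y_a-2<0$. The determinant is $1-y_a-y_{a+1}$, which is positive since $n\ge3$. Both eigenvalues therefore have negative real part.

*Coordinates in $R$.* Let $f$ vanish on $T\cup W$. Then (5) gives total mass zero to each $R_a$. Since the masses $f(R_a)$ add up to zero, this accounts for $n-1$ zero eigenvalues. If each $f(R_a)$ is zero as well, then (5) multiplies the part of $f$ on $R_a$ by $-(1-y_a)$. This proves the statement on eigenvalues.

Finally, $Q_yh_y=0$. Each term of the sum in (5) has total mass zero and is supported on a set where $h_y$ is constant. Thus $\Psi_yDV_0(P(y))=0$. Since $\Psi_yP(y')=y'$ for all $y'$, we also have $\Psi_yDP(y)=\mathrm{id}$. ■

**Proof of Lemma 3.** If $A_a$ is intact with label $u$, a redraw under clause 2 breaks it with probability $\beta_a(y,u)$, where
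$$\beta_a(y,0)=y_{a+1},\qquad \beta_a(y,1)=1-y_{a+1}.$$
Extend $\Phi_a/\beta_a(\cdot,u)$ from $Y$ to a positive smooth function on $\Delta(\Sigma)$. For a nonconstant word $x$, let $\lambda_a(x,u)$ be the value of this function at the empirical distribution of $x$. Put
$$q_a(y,u)=\beta_a(y,u)\sum_{x\in\Sigma^k}\lambda_a(x,u)\prod_{j=1}^ky_{x_j}.$$
The sum is the Bernstein polynomial of the extension, less the $n$ terms that belong to constant words. Bernstein polynomials of a smooth function converge in $C^1$, and the omitted terms are fixed multiples of $y_b^k$. Hence
$$q_a(\cdot,u)\to\Phi_a\quad\text{in }C^1(Y)\text{ as }k\to\infty.\tag{6}$$

Fix $k$, and let $s$ arise from a strategy in $R_b$ by changing one dial. Let $u_a$ be its label at $A_a$. We claim that, as $\theta\to0$,
$$h_y(s)_a\to\frac{q_a(y,u_a)}{\sum_dq_d(y,u_d)}\quad\text{in }C^1(Y).\tag{7}$$

Until an $A$-pair breaks, only the dials change. All pairs are intact and the labels of the $A$-pairs identify $b$. So $(b,\dots,b)$ is the only word that would give a strategy in $R\cup W$, and a dial is redrawn at rate 1 unless all the other dials show $b$. This walk is irreducible on $\Sigma^k\setminus\{(b,\dots,b)\}$ and reversible with respect to the restriction of $y^{\otimes k}$. By the ergodic theorem, the cumulative hazard of breaking $A_a$ up to time $t/\theta$ tends to $t\,q_a(y,u_a)/(1-y_b^k)$. The probability that $A_a$ breaks first therefore tends to the right hand side of (7).

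Suppose now that $A_a$ is the only broken $A$-pair and that clause 2 is switched off. No other $A$-pair can then break. The pair $A_a$ can be repaired only by clause 5, which leads into $W_a$. By the proof of Lemma 2 this happens with probability one, after which the chain is absorbed in $R_a$. The probability that clause 2 intervenes before absorption tends to zero with $\theta$. Thus (7) holds pointwise.

For convergence in $C^1$ we use the graph formula for absorption probabilities (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.3). It expresses $h_y(s)_a$ as a ratio of two sums of products of transition rates, in which every term of the numerator also occurs in the denominator. Both sums are polynomials in $\theta$. Each coefficient is smooth in $y$ and is either identically zero or positive on $Y$. After division by the lowest power of $\theta$ in the denominator, the ratio is therefore smooth in $(y,\theta)$ up to $\theta=0$. This proves (7).

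The lemma follows from (6) and (7) by choosing first $k$ and then $\theta$. ■

**Proof of Theorem 3.** Reversing both actions of a pair leaves all rates unchanged. The set $\mathcal P$ of states whose probabilities depend only on $(\sigma_1,\dots,\sigma_6)$ is therefore invariant. Its only independent member is the uniform state $\bar p$. By compactness it suffices to show that $\bar p$ is unstable within $\mathcal P$.

Write $p=(1+f)\bar p$. The linearization of (2) is
$$Lf=\sum_Mr_M\,\big(E[f\mid s_{-M}]+E[f\mid s_M]-f\big),$$
with expectations under $\bar p$. Let $f$ be the product of the actions on a nonempty set of decisions. Then the $M$-th term is $-r_Mf$ if this set meets both $M$ and its complement, and it is zero otherwise.

The tangent space of $\mathcal P$ is spanned by the products $\sigma_I=\prod_{i\in I}\sigma_i$ with $I\ne\emptyset$. Write $L=L_0+\theta L_1$, corresponding to (a) and (b). Then
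$$L_0\sigma_i=0,\qquad L_0\sigma_I=\sum_{i\in I}(\sigma_{I\setminus\{i\}}-\sigma_I)\quad\text{for }|I|\ge2.$$
So $0$ is a semisimple eigenvalue of $L_0$, its eigenspace is spanned by $\sigma_1,\dots,\sigma_6$, and its spectral projection is $\Pi\sigma_I=|I|^{-1}\sum_{i\in I}\sigma_i$. With $j$ running through the group that does not contain $i$, we have $L_1\sigma_i=-\sigma_i\prod_j(1+\sigma_j)$. Hence
$$\Pi L_1\sigma_i=-\Big(1+\frac32+1+\frac14\Big)\sigma_i-\Big(\frac12+\frac23+\frac14\Big)\sum_j\sigma_j=-\frac{15}4\sigma_i-\frac{17}{12}\sum_j\sigma_j .$$
The sum of the $\sigma_i$ in one group minus the sum in the other is an eigenvector of $\Pi L_1$, with eigenvalue $-\frac{15}4+\frac{17}4=\frac12$. By first order perturbation of a semisimple eigenvalue, $L$ has an eigenvalue $\theta/2+o(\theta)$. For small $\theta$, the derivative $\mathrm{id}+\varepsilon L$ of the dynamic thus has an eigenvalue outside the unit circle. ■

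**Proof of Theorem 4.** Let $\mu(s)$ be the fraction of indices $i$ at which $s$ has $u_i=v_i$. This is the probability that $s$ faces $Z$. Call $s$ *resident* if $\mu(s)=1$ and it chooses *bad*. Let $x_1$ be the mass of strategies choosing *good*, let $x_2$ be the mass of the other nonresident strategies, and put $x=x_1+x_2$. Let $a\le x_1$ be the sum of $p(s)\mu(s)$ over the strategies choosing *good*.

Suppose that $x\le1/(2m)$ and that no action at any $v_i$ has a share above $2/m$. Then
$$1-\pi(p)\le\rho:=1-\gamma+\frac{\gamma}{2m}.$$
A mass $a$ of individuals pastes a play containing *good*. Each of them receives one matched pair. At every other pair he combines the sampled $u_j$ with his own $v_j$, and these match with probability at most $2/m$. The expected value of $\mu$ for his new strategy is thus at most $3/m$. Pasting a play containing *bad* copies the whole strategy, and plays that end before $Z$ are never pasted. By (1),
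$$x_1'\le\rho x_1+a,\qquad a'\le\Big(\rho+\frac3m\Big)a,\qquad x_2'\le\Big(\rho+\gamma\Big(1-\frac1m\Big)\Big)x_2 .$$
The last factor equals $1-\gamma/(2m)$, and $\rho+3/m<1$ because $m>4/\gamma$. Hence there are constants $C$ and $\kappa<1$ such that $x^t\le C\kappa^tx^0$ as long as our two suppositions hold.

Every state with $x=0$ is a rest point, since all its plays are complete and earn $\gamma$. As (1) is polynomial, $\|p'-p\|\le C'x$ for some constant $C'$. The total distance travelled while the suppositions hold is therefore at most $CC'x^0/(1-\kappa)$. If $p^0$ is close enough to the uniform distribution on resident strategies, they hold forever. The trajectory then converges to a state with $x=0$. ■
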